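# How Much Context Does XML Schema Inference Need? The Spectrum of Exponents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bex, Neven and Vansummeren infer XML Schema Definitions (XSDs) that are $k$-local: the type of an element depends only on the last $k$ names on its path. We determine how closely such schemas can approximate a target that is not local. Fix an XSD with infinitely many documents, and consider the tightest $k$-local XSD that accepts all of them. We ask how large $k$ must be for it to accept only polynomially many times more documents of size at most $N$ than the target. Up to a logarithmic factor in either direction, the answer is $N^\alpha$, where $\alpha$ is zero or

$$\alpha=\frac{1}{1+2^{j}-2^{-i}},\qquad j\in\{0,1,2,\dots\},\quad i\in\{0,1,2,\dots,\infty\}.$$

Every one of these exponents is attained by a single occurrence XSD. We also classify how the excess entropy of the approximation converges as $k$ grows. It converges either at least exponentially fast or at rate $\Theta((\log k/k)^{2^j})$, and its limit can be positive.

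## 1. INTRODUCTION

An XSD may give one element name different content models in different contexts. The algorithm *i*Local of Bex, Neven and Vansummeren [5] takes the context of an element to be the last $k$ names on its path. Given enough data, it recovers every $k$-local single occurrence XSD (SOXSD). Its authors also offer their approach as a way to approximate non-local targets, and they name the choice of $k$ as a main open issue.

Figure 1 shows what can go wrong. It describes assemblies whose parts are measured either all in centimeters or all in inches.

$$\begin{aligned}
\mathit{root}&\to \texttt{metric}[m]+\texttt{imperial}[n]\\
m&\to(\texttt{left}[m],\texttt{right}[m])+\texttt{cm}[\mathit{emp}]\\
n&\to(\texttt{left}[n],\texttt{right}[n])+\texttt{inch}[\mathit{emp}]
\end{aligned}$$

**Figure 1: A non-local SOXSD. The type *emp* has empty content.**

Below depth $k$, a $k$-local schema has forgotten the unit, so it must let every leaf choose its own. The number of documents of size at most $N$ then grows like $2^N$ instead of $2^{2N/3}$, however large the constant $k$ is. For other targets, a larger $k$ helps quickly. This paper determines the whole range of possibilities.

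**Setting.** We remove every difficulty caused by missing data, and study the least $k$-local XSD $D_k$ that contains the target $D$. A lower bound for $D_k$ applies to every algorithm whose output is $k$-local and accepts all documents of $D$. We measure imprecision by the *overshoot*

$$\mathrm{over}(k,N)=\frac{\text{number of documents of }D_k\text{ with at most }N\text{ elements}}{\text{number of documents of }D\text{ with at most }N\text{ elements}}.$$

The target is fixed and has infinitely many documents. All constants may depend on it.

**Contributions.**

- Every target has a *context exponent* $\alpha$. Polynomial overshoot requires $k=\Omega(N^\alpha/\log N)$, and $k=O(N^\alpha\log N)$ achieves it (Theorem 1). The only possible exponents are $0$ and
$$1,\ \tfrac23,\ \tfrac47,\ \tfrac8{15},\ \dots,\ \tfrac12,\ \tfrac25,\ \tfrac4{11},\ \dots,\ \tfrac13,\ \tfrac14,\ \tfrac29,\ \dots,\ \tfrac15,\ \tfrac18,\ \dots$$
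For instance, a target either needs nearly linear context or can do with $O(N^{2/3}\log N)$.
- The excess entropy of $D_k$ approaches its limit either at least exponentially fast or at rate $\Theta((\log k/k)^{2^j})$ for an integer $j\ge0$ (Theorem 2).
- We construct SOXSDs that attain each of these exponents and each of these polynomial rates (Theorem 3).

**Outline.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 defines the context exponent and states the theorems. Sections 5 and 6 prove the lower and upper bounds. Section 7 gives the examples, and Section 8 concludes.

## 2. RELATED WORK

**XSD inference.** Locality was introduced into inference in [5], motivated by a study of real schemas [10]. Its counterpart for strings is the inference of $k$-testable languages [7]. The completeness theorem of [5] assumes a $k$-local target and gives no error bound otherwise.

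**Comparing and approximating schemas.** Bex et al. [3] count accepted strings to choose among inferred expressions. Antonopoulos et al. [1] count trees to measure the similarity of XSDs, and our overshoot is a measure of that kind. Gelade et al. [8] obtain least XSD approximations of regular tree languages by a subset construction, which we also use. We know of no earlier classification of the error of $k$-local approximations as a function of $k$.

**Entropy.** The entropies of the finite-type approximations of a shift space converge to its entropy [9]. Figure 1 shows that the analogue fails for XSDs. The rate $\log k/k$ is familiar from run-length constraints, and one of our gadgets is such a constraint.

**Algebraic series.** The powers of two in our results come from the theorem of Banderier and Drmota [2] on the singularities of context-free counting series. We also borrow their nested square roots. Their theorem concerns one fixed grammar, whereas $D_k$ varies with $k$. Exponents such as $2/3$ and $1/3$ arise from a trade-off between two parts of a schema.

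## 3. BACKGROUND

**Fragments and XSDs.** A *fragment* $f$ is a finite ordered tree with an unlabeled root. Its other nodes are *elements* and carry names. Its size $|f|$ is the number of elements. The *path* of a node lists the names from the root down to that node. Its *child string* lists the names of its children.

An XSD $D$ has a finite set $T$ of types and a root type $r$. Each type $t$ has a regular language $L(t)$, and a type $\tau(t,a)$ for every name $a$ that occurs in $L(t)$. We assume without loss of generality that every type is used in some valid document.

In an SOXSD, each $L(t)$ is given by an expression that mentions every name at most once. Such a language is accepted by its *single occurrence automaton* (SOA). The edges of the SOA record the first names, the last names, the adjacent pairs of names, and the presence of the empty string [4].

**Merged types.** For $S\subseteq T$, let $S\cdot a=\{\tau(t,a)\mid t\in S,\ \tau(t,a)\text{ defined}\}$, and extend this notation to paths. We allow either of two *merge rules* for the content model $L(S)$:

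- *Union*: $L(S)=\bigcup_{t\in S}L(t)$.
- *Adjunction*, for SOXSDs: $L(S)$ is accepted by the SOA that has all edges of the SOAs of the types in $S$.

One rule is fixed throughout, and all proofs apply to both. Let $\mathcal F(S)$ be the set of fragments in which every node, with path $p$, has its child string in $L(S\cdot p)$. The documents of $D$ form $\mathcal F(\{r\})$.

We identify sets that have the same $\mathcal F$, and write $S\le U$ if $\mathcal F(S)\subseteq\mathcal F(U)$. This gives a finite partial order $\mathcal U$, whose nonempty members we call *states*. Both $L(S)$ and $S\cdot a$ are well defined and monotone on $\mathcal U$. Indeed, $L(S)$ consists of the child strings of the roots in $\mathcal F(S)$, and $\mathcal F(S\cdot a)$ consists of the contents of their $a$-children.

**The $k$-local closure.** Let $p|_k$ be the last $k$ names of $p$, or all of $p$ if it is shorter. An XSD is *$k$-local* if typed paths with the same $p|_k$ have the same type.

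**Definition 1.** *For $k\ge1$, let $S_k(p)=\{r\}\cdot p$ if $|p|<k$, and $S_k(p)=T\cdot(p|_k)$ otherwise. The closure $D_k$ accepts a fragment if every node, with path $p$, has its child string in $L(S_k(p))$.*

Thus $D_k$ is a $k$-local XSD, and $D\subseteq D_{k+1}\subseteq D_k$. Directly from the definition,

$$S_k(p)\cdot a\le S_k(pa),\qquad T\cdot w\le S_k(pw)\ \text{ if }|w|\ge k,\qquad S_k(pw)\le T\cdot w\ \text{ if }|w|\le k.\tag{1}$$

**Proposition 1.** *Under union, every $k$-local XSD that contains $D$ contains $D_k$. Under adjunction, every $k$-local SOXSD that contains $D$ contains $D_k$.*

*Proof.* Suppose the other schema assigns a type to $p$. Each $t\in S_k(p)$ is the type in $D$ of some path $q$ with $q|_k=p|_k$. Every string of $L(t)$ occurs below $q$ in a document of $D$. So the content model of the other schema at $p$ contains each such $L(t)$, and hence contains $L(S_k(p))$. The claim follows by induction from the root. □

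On a corpus that exhibits every SOA edge in every context, *i*Local builds exactly the SOAs of $D_k$ under adjunction. The conversion to expressions and the smoothing step of [5] can only enlarge the language. On such a corpus, our lower bounds therefore apply after smoothing as well.

**Counting.** The *weight* of a set of trees is the series $\sum_f z^{|f|}$. Write $X_S(z)$ for the weight of $\mathcal F(S)$. Let $R_D$ and $R_k$ be the radii of convergence of the weights of $D$ and $D_k$. The *excess entropy* of $D_k$ is $\Delta_k=\log(R_D/R_k)$.

A regular tree language, written with tags, is an unambiguous context-free language. Its weight therefore has the following known properties. Part (ii) is the dyadic exponent theorem of [2]. Parts (i) and (iii) follow from the standard asymptotics of algebraic series [2, 6].

**Proposition 2.** ([2, 6]) *Let $X$ be the weight of a regular tree language, with radius of convergence at least $R$, where $0<R\le1$. There is a constant $C$ such that, for $0<\varepsilon\le1/2$:*

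*(i) $X(Re^{-\varepsilon})\le\varepsilon^{-C}$.*

*(ii) If $X$ is nonconstant and $X(R)<\infty$, then $X(R)-X(Re^{-\varepsilon})=\Theta(\varepsilon^{2^{-j}})$ for some integer $j\ge0$.*

*(iii) If the radius equals $R$, then for all large $n$ the language has at least $R^{-n}n^{-C}$ trees of size at most $n$.*

Taking $\varepsilon=1/n$ in (i) shows that there are at most $R^{-n}n^{O(1)}$ such trees.

## 4. THE CONTEXT EXPONENT

**Jumps.** A local schema confuses two states when the same long path leads each of them back to itself.

**Definition 2.** *A* step *leads from a state $S$ to a state $S\cdot a$. A* jump *is a pair of states $S<U$ such that $S\cdot y=S$ and $U\cdot y=U$ for some nonempty path $y$. It leads from $S$ to $U$. A* route *is a sequence of consecutive steps and jumps. Let $\mathcal R$ be the set of states reachable from $\{r\}$ by routes, and let $R$ be the least radius of convergence of $X_S$ for $S\in\mathcal R$.*

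From now on we consider only jumps within $\mathcal R$. Note that $0<R\le R_D\le1$. We write $z=Re^{-\varepsilon}$ with $0<\varepsilon\le1/2$. The letters $c$ and $C$ denote positive constants that may change from line to line. Applying Proposition 2(i) at $\varepsilon/2$ gives, for fixed $d$ and $S\in\mathcal R$,

$$\sum_{f\in\mathcal F(S)}(|f|+1)^d z^{|f|}\le\varepsilon^{-C}.\tag{2}$$

**The cost of a jump.** A *frame* is a fragment with a distinguished leaf, its *hole*. Its *spine* is the path of the hole. A frame is *$S$-valid* if every other node, with path $p$, has its child string in $L(S\cdot p)$. Frames are composed by substitution into the hole.

Let $m_{S,a}(z)$ be the weight of the $S$-valid frames with spine $a$. For a longer spine, the weight is the corresponding product. Filling the hole with a smallest admissible fragment and using (2) shows that, for $S\in\mathcal R$, all $S$-valid frames together weigh at most $\varepsilon^{-C}$.

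The *pair graph* has the pairs of states $S<U$ as vertices. It has an edge with label $a$ and weight $m_{S,a}$ from $(S,U)$ to $(S\cdot a,U\cdot a)$ whenever the latter is a vertex. Jumps are the vertices on cycles. For the strongly connected component $K$ of a jump, let $M_K(z)$ be its weight matrix and $\lambda_K(z)$ its Perron eigenvalue.

**Proposition 3.** *For every edge of $K$ that leaves $(S,U)$ with label $a$, we have $m_{S,a}(R)\le m_{U,a}(R)<\infty$. Moreover, $1-\lambda_K(z)=\Theta(\varepsilon^\beta)$ for some $\beta\in\{0\}\cup\{1,\frac12,\frac14,\dots\}$.*

*Proof.* Extend the edge to a closed walk $y$. The $U$-valid frames with spines $y,y^2,\dots$ have finite total weight, so those with spine $y$ weigh less than 1 for all $z<R$. Each factor of this weight is bounded away from zero. Hence each is also bounded above.

Similarly, $\sum_n M_K(z)^n$ converges, so $\lambda_K(z)<1$. If $\lambda_K(R)<1$, take $\beta=0$. Otherwise, let $u$ be a left Perron vector of $M_K(R)$ and $v$ a right Perron vector of $M_K(z)$. Then

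$$(1-\lambda_K(z))\,u^{\top}v=u^{\top}\big(M_K(R)-M_K(z)\big)v.$$

By irreducibility and compactness, the entries of $u$ and $v$ can be taken to be $\Theta(1)$. Now apply Proposition 2(ii) to the edge weights. □

We call $\beta$ the *exponent* of $K$ and of its jumps. The bounds on Perron vectors show, uniformly in $\varepsilon$, that the walks of length $n$ inside $K$ from any given vertex weigh

$$\Theta(\lambda_K^n),\qquad\text{where }\ \lambda_K^n=\exp(-\Theta(n\varepsilon^\beta)).\tag{3}$$

By appending a short return path, the closed walks at that vertex with length in $[n,n+|K|)$ weigh $\Omega(\lambda_K^n)$. A larger exponent thus means a cheaper jump.

**Leaks.** The *level* of $S\in\mathcal R$ is the largest $\theta\le1$ such that some route from $\{r\}$ to $S$ uses only jumps of exponent at least $\theta$.

**Definition 3.** *A jump $(S,U)$ of exponent $\beta>0$ is a* leak *if some route from $U$ back to $S$ uses only jumps of exponent at least $\beta$. Its* access *is $\theta=\min(\beta,\text{level of }S)$. Put*

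$$\beta^*=\max\beta,\qquad\alpha_0=\max\frac{\beta}{1+\beta-\theta},$$

*where the maxima range over all leaks and are $0$ if there is none. The* context exponent *of $D$ is $\alpha=\alpha_0$ if $R=R_D$, and $\alpha=1$ if $R<R_D$.*

Intuitively, a leak adds about $\varepsilon=k^{-1/\beta}$ to the entropy of each element. Reaching the leak costs $k\varepsilon^\theta$ once. The gain $\varepsilon N$ and this cost balance at $k=N^{\beta/(1+\beta-\theta)}$.

Since $0\le\theta\le\beta\le1$, we have

$$\theta\le\frac{\beta}{1+\beta-\theta}\le\beta.\tag{4}$$

Writing $\beta=2^{-j}$ and $\theta=2^{-j-i}$ shows that $\alpha$ belongs to

$$\mathcal A=\{0\}\cup\Big\{\frac1{1+2^j-2^{-i}}\ \Big|\ j\in\mathbb N,\ i\in\mathbb N\cup\{\infty\}\Big\},$$

where $\mathbb N$ includes $0$ and $2^{-\infty}=0$.

**Theorem 1.** *Let $D$ be an XSD with infinitely many documents and context exponent $\alpha\in\mathcal A$. There are $c,C>0$ such that, for all large $N$ and all $k\ge1$:*

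*(a) $\mathrm{over}(k,N)\ge N^{-C}\exp(cN^\alpha/k)$;*

*(b) $\mathrm{over}(k,N)\le N^C$ if $k\ge CN^\alpha\log N$.*

**Theorem 2.** *Let $D$ be an XSD with infinitely many documents, and write $\Delta_k=\log(R_D/R)+\delta_k$. If $\beta^*=2^{-j}$, then $\delta_k=\Theta((\log k/k)^{2^j})$. If $\beta^*=0$, then $0\le\delta_k\le e^{-ck}$ for some $c>0$ and all large $k$.*

**Theorem 3.** *For all $j\in\mathbb N$ and $i\in\mathbb N\cup\{\infty\}$ there is an SOXSD that has, under both merge rules, context exponent $1/(1+2^j-2^{-i})$ and $\Delta_k=\Theta((\log k/k)^{2^j})$.*

By Theorem 1(a), the remaining exponent $0$ is attained by every local SOXSD with infinitely many documents. In Figure 1 we have $R_D=2^{-2/3}$ and $R=1/2$, so $\Delta_k$ tends to one third of a bit.

## 5. LOWER BOUNDS

**Passages.** Fix $k$. A frame with spine $w$ is a *passage from $S$ to $S'$* if two conditions hold for every path $p$ with $S\le S_k(p)$:

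- every node other than the hole, with path $q$, has its child string in $L(S_k(pq))$;
- $S'\le S_k(pw)$.

Passages compose. By (1), an $S$-valid frame with spine $w$ is a passage from $S$ to $S\cdot w$. If $w$ is a closed walk of length at least $k$ at a jump $(S,U)$, the frame is even a passage from $S$ to $U$, because $U=U\cdot w\le T\cdot w\le S_k(pw)$.

A passage from $\{r\}$ to $S$, filled with a member of $\mathcal F(S)$, is a document of $D_k$. Following a route gives such a passage of size $O(k)$ for every $S\in\mathcal R$. In particular, $R_k\le R$.

To profit from a leak, we must show that different ways of going around it produce different frames. We use the standard semigroup device of words of minimal rank.

**Proposition 4.** *Let $(S,U)$ be a leak of exponent $\beta$. For all $k$ and $\varepsilon$ there is a set $\mathcal P$ of nonempty passages from $S$ to $S$ of weight at least*

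$$c\,\varepsilon^{-\beta}\exp(-Ck\varepsilon^\beta)$$

*such that distinct sequences over $\mathcal P$ compose to distinct frames. Each member is composed of a bounded number of frames that are valid for states in $\mathcal R$.*

*Proof.* Take a closed route that starts with $J_1=(S,U)$ and whose jumps $J_1,\dots,J_n$ have exponent at least $\beta$. Let $x_s$ spell the steps that follow $J_s$.

Define the *rank* of a path $w$ as $|\mathcal U\cdot w|$. Extending a path never increases its rank. Let $y_s$ be a nonempty closed walk at $J_s$ of minimal rank. Consider the passages obtained by following the route with spines

$$y_1w_1x_1\;y_2w_2x_2\;\cdots\;y_nw_nx_n,$$

where $w_s$ is a closed walk at $J_s$ of length at least $k$.

*Choosing the walks.* Let $\lambda_s$ be the Perron eigenvalue for $J_s$. The candidates for $w_s$ weigh $\Omega(\lambda_s^k/(1-\lambda_s))$. At the cost of a constant factor, we keep only candidates that all induce the same map $\mathcal U\to\mathcal U$. By (3), for large $C$, the lengths above $k+C/(1-\lambda_s)$ carry at most half of the remaining weight. Hence some single length carries weight $\Omega(\lambda_s^k)$.

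*The rank drops.* Append $y_1$ to one of these spines, and write the result as $y_1v$. Suppose it has the same rank as $y_1$. Then $v$ is an injective monotone map from $\mathcal U\cdot y_1$ into itself. This set contains $U$, and monotonicity along the route gives $U\cdot v\le S<U$. We obtain an infinite chain $U>U\cdot v>U\cdot v^2>\cdots$, which is impossible.

*Where it drops.* So there is a shortest prefix of $y_1v$ whose rank is below that of $y_1$. This prefix cannot end inside some $w_s$. Indeed, by minimality $y_sw_s$ has the same rank as $y_s$, so $w_s$ is injective on $\mathcal U\cdot y_s$. The prefix therefore ends inside a fixed word $x_sy_{s+1}$, where $y_{n+1}=y_1$. The maps induced by the walks are fixed, so the index $s$ and the offset within $x_sy_{s+1}$ are the same for all our spines.

*Decoding.* Let the length of this $w_s$ vary, and restrict every other walk to its heaviest length. This defines $\mathcal P$, and Proposition 3 gives the stated weight. Given a composition of members of $\mathcal P$, append $y_1$ to its spine. The first prefix of rank below that of $y_1$ reveals $|w_s|$ in the first factor. This determines the first factor, and we continue inductively. □

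**Proof of the lower bound in Theorem 2.** We have $\delta_k=\log(R/R_k)\ge0$. Suppose $\beta^*>0$, and apply Proposition 4 to a leak of exponent $\beta^*$. Choose $\varepsilon^{\beta^*}=c_0\log k/k$ with $c_0$ small. For large $k$, the weight of $\mathcal P$ is then at least 2.

Compose one passage from $\{r\}$ to $S$, any $n$ members of $\mathcal P$, and one fixed filling. The results are distinct documents with a marked element, of total weight $\Omega(2^n)$ as $n$ grows. Hence $\sum_{f\in D_k}|f|z^{|f|}$ diverges, and $\delta_k\ge\varepsilon$. □

**Proof of Theorem 1(a).** Put $t=N^\alpha/k$. The overshoot is at least 1, so we may assume $t\ge C_1\log N$ for any chosen constant $C_1$. In particular, $\alpha>0$. Since $D_k$ decreases with $k$, we may also assume that $k$ exceeds any chosen constant.

*Case $R<R_D$.* Take $S\in\mathcal R$ such that $X_S$ has radius $R$. Fill one passage of size $O(k)$ from $\{r\}$ to $S$ in all possible ways. Proposition 2 gives an overshoot of at least $N^{-C}(R_D/R)^NR^{Ck}$. Since $k=o(N)$, this is at least $e^{cN}$.

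*Case $R=R_D$.* Take a leak $(S,U)$ that attains $\alpha$, with exponent $\beta$ and access $\theta$. Set $\varepsilon=k^{-1/\beta}$. Then

$$\varepsilon\ge1/N,\qquad k\varepsilon^\theta\ge1,\qquad\varepsilon N=t^{1/\alpha}\,k\varepsilon^\theta\ge t\,k\varepsilon^\theta.\tag{5}$$

Proposition 4 gives a set $\mathcal P$ of weight at least $ck\ge2$. Follow a route from $\{r\}$ to $S$ whose jumps have exponent at least $\theta$, fixing one walk length for each jump. This gives a set $\mathcal E$ of passages with a common spine length and weight at least $\exp(-Ck\varepsilon^\theta)$.

At $\varepsilon/2$, both sets weigh at most $\varepsilon^{-C}$. At $\varepsilon$, their members of size above $N/4$ therefore weigh at most $N^Ce^{-\varepsilon N/8}$. By (5), for large $C_1$ we can discard these members and keep at least half of each weight.

Start from $\mathcal E$ and append members of $\mathcal P$ until the size first exceeds $N/2$. The resulting frames are distinct and have sizes in $(N/2,3N/4]$. Since $\mathcal P$ still weighs at least 1, their total weight is at least that of $\mathcal E$.

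The series $X_S$ has radius exactly $R$, because $\beta>0$ makes the total weight of $S$-valid frames infinite at $R$. So a frame of size $s$ has at least $R^{s-N}N^{-C}$ fillings of size at most $N-s$. Each document arises at most $N$ times. Using $R^s=z^se^{\varepsilon s}$, we obtain at least

$$R^{-N}N^{-C}\exp(\varepsilon N/2-Ck\varepsilon^\theta)\ \ge\ R^{-N}N^{-C}e^{t/4}$$

documents. The target has at most $R^{-N}N^C$. □

## 6. UPPER BOUNDS

**Repeatable states.** A tree can make many jumps in parallel, so we first need to control branching. Call $S'\in\mathcal R$ *repeatable* if, for some $S\in\mathcal R$, fragments of $\mathcal F(S)$ contain arbitrarily many pairwise incomparable nodes whose paths $p$ satisfy $S\cdot p=S'$.

Repeatable states are closed under steps. By definition, there is a constant $B$ such that a fragment of any $\mathcal F(S)$, $S\in\mathcal R$, has at most $B$ pairwise incomparable nodes with non-repeatable states.

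**Proposition 5.** *If a jump $(S,U)$ has positive exponent, then $S$ is not repeatable.*

*Proof.* We first show that $X_{S'}(R)<\infty$ for every repeatable $S'$. Take a smallest witnessing fragment with $n$ marked nodes. The paths to these nodes have fewer than $n$ branching nodes. By minimality:

- no state repeats along a non-branching stretch of these paths;
- no state of an automaton for a content model repeats along a run of siblings off these paths;
- all remaining subtrees are as small as possible.

The fragment therefore has size $O(n)$. Refilling the marked nodes shows that $z^{Cn}X_{S'}(z)^n$ stays bounded as $n$ grows. Hence $X_{S'}(z)\le z^{-C}$ for all $z<R$, as claimed.

Let $K$ be the component of the jump, so that $\lambda_K(R)=1$. Suppose the upper state of some vertex of $K$ has finite weight at $R$. Then this holds for all vertices, and the vector $d(S,U)=X_U(R)-X_S(R)$ is finite and positive.

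The entry $(M_K(R)d)(S,U)$ counts distinct members of $\mathcal F(U)\setminus\mathcal F(S)$. In each of them exactly one child of the root has content that is invalid under $S$, and that child follows an edge of $K$. Thus $M_K(R)d\le d$. A smallest fragment among all these set differences is not counted, so one inequality is strict. This forces $\lambda_K(R)<1$, a contradiction.

Hence no upper state in $K$ is repeatable. A fragment of $\mathcal F(S)\subseteq\mathcal F(U)$ then has at most $B$ nodes at depth $n$ whose paths stay in $K$. By (3), the frames with these spines weigh $\Theta(1)$ at $R$. So the fragments of $\mathcal F(S)$ of size at least $n$ weigh $\Omega(1)$ for every $n$. This means $X_S(R)=\infty$, and $S$ is not repeatable. □

The next estimate shows that a long walk remains costly even when the constraints far down in its side trees are relaxed.

**Proposition 6.** *Let $(S,U)$ be a jump in a component $K$. Let $e_h(z)$ be the weight of the fragments of $\mathcal F(U)$ that have a path of length $h$ staying in $K$, and in which every node with path $p$, $|p|<h$, has its child string in $L(S\cdot p)$. Then $e_h(z)\le\varepsilon^{-C}\lambda_K(z)^h$.*

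*Proof.* Consider all pairs of states $S'\le U'$ with $X_{U'}(R)<\infty$. Let $G_l(S',U')$ be the weight of the fragments of $\mathcal F(U')$ that obey the constraints of $S'$ at depths less than $l$.

At $z=R$, these numbers form vectors $g_l$ with $g_{l+1}=\Phi(g_l)$, where $\Phi$ is a power series map with nonnegative coefficients. The vectors decrease to the fixed point $x=(X_{S'}(R))$. Choose $l_0$ with $g_{l_0}-x\le(g_0-x)/2$. Convexity in nonnegative directions gives

$$\Phi^{l_0}\big(x+s(g_0-x)\big)\le x+\tfrac s2(g_0-x)\qquad(0\le s\le1).$$

Therefore $g_l-x\le2^{-\lfloor l/l_0\rfloor}(g_0-x)$.

For an edge of $K$ with weight $m$, let $m^{(l)}$ be the weight obtained by counting its side trees with $G_l$. By Proposition 3, $m^{(0)}(R)<\infty$, so the pairs of these side trees are among those considered above. Nonnegativity of coefficients and convexity give

$$m^{(l)}(z)-m(z)\le m^{(l)}(R)-m(R)\le C2^{-l/l_0}.$$

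Since $m(z)$ is bounded away from zero, $m^{(l)}(z)\le(1+C2^{-l/l_0})\,m(z)$.

Along a spine of length $h$, the index $l$ takes the values $h-1,\dots,0$, so the extra factors have a bounded product. The subtree at the end of the spine weighs at most $\varepsilon^{-C}$. Now apply (3). □

**The parse.** Call a jump *free* if its exponent exceeds $\alpha_0$ and it is not a leak. Algorithm 1 labels the nodes of a fragment with pairs of states. It serves only to count documents.

> **Algorithm 1: Parse**
>
> **Input:** a fragment, a start state, and an integer $h\ge1$.
>
> A *fresh* node of state $S$ has the label $(S,T)$. The root is fresh with the start state. Proceed top-down. For an unlabeled $a$-child of a node labeled $(S_0,U_0)$, put $(S,U)=(S_0\cdot a,U_0\cdot a)$ and apply the first rule that fits.
>
> 1. If $S=U$ or $(S,U)$ is a free jump, make the child fresh with state $U$.
> 2. If $(S,U)$ is a jump and some path of length $h$ below the child stays in its component, call the child a *stall*. For every node at relative path $w$ from it, assign the label $(S\cdot w,U\cdot w)$ if $0\le|w|<h$, and make the node fresh with state $U\cdot w$ if $|w|=h$.
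> 3. Otherwise, label the child $(S,U)$.
>
> The parse *succeeds* if every node, with label $(S,U)$, has its child string in $L(S)$.

The *exponent* of a stall is that of its jump.

**Proposition 7.** *If $k\ge2(|\mathcal U|^2+2)h$, every document of $D_k$ parses successfully from $\{r\}$. If it has a stall of exponent $\beta>\alpha_0$, then the jump of that stall is a leak, of some access $\theta$, and the document also has a stall of exponent at most $\theta$.*

*Proof.* Consecutive nodes labeled by rule 3 follow a walk in the pair graph, with at most $h$ nodes in each component. Successive fresh nodes on a path are therefore at distance at most $(|\mathcal U|^2+2)h\le k/2$.

Consider a node with path $p$. If the last fresh node on its path is the root, its first label is $\{r\}\cdot p$ and $|p|<k$. Otherwise its first label is $T\cdot w$, where $w$ is the path from the last fresh node but one, and $|w|\le k$. In both cases the label is at least $S_k(p)$, by (1). So the parse succeeds.

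The jump $(S,U)$ of a stall is not free. If its exponent $\beta$ exceeds $\alpha_0$, it is thus a leak. By (4), its access satisfies $\theta\le\alpha_0<\beta$, so $\theta$ is the level of $S$. The path to the stall describes a route to $S$ whose jumps are free jumps and earlier stalls. One of them has exponent at most $\theta$, and that one cannot be free. □

**Proposition 8.** *There are $c,C>0$ with the following property. Let $0\le\theta\le\beta\le1$ and $h\varepsilon^\beta\ge C\log(1/\varepsilon)$. Multiply the weight of a document by $\Lambda=\exp(ch\varepsilon^\theta)$ for each of its stalls of exponent at most $\theta$. Then the documents that parse successfully from $\{r\}$, with no stall of exponent above $\beta$, have total modified weight at most $\varepsilon^{-C}$.*

*Proof.* *Without stalls.* For $S\in\mathcal R$, let $Z_S$ be the weight of the fragments that parse successfully from $S$ when rule 2 is switched off. If $S$ is repeatable, Proposition 5 rules out free jumps, so $Z_S=X_S$.

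In general $Z_S(z)\le\varepsilon^{-C}$. To see this, note that a closed route made of steps and free jumps contains no jump at all, since a jump of least exponent on it would be a leak. We can thus use induction on the largest number of jumps on a route of steps and free jumps from $S$.

In a fragment counted by $Z_S$, replace the subtrees at the topmost free jumps by smallest fragments of their lower states. The result lies in $\mathcal F(S)$. By Proposition 5, at most $B$ subtrees were replaced. The bound follows from (2) with $d=B$ and the induction hypothesis.

*With stalls.* Put $z'=Re^{-\varepsilon/2}$. Let $Y_S$ be the total modified weight described in the proposition, for start state $S$. We prove $Y_S\le Z_S(z')$ for all $S\in\mathcal R$, by induction on a bound on the height of the fragments.

Consider the subtree of a stall with jump $(S',U')$ of exponent $\gamma\le\beta$. By induction, a fresh node of state $V$ at relative depth $h$ contributes at most $Z_V(z')$. This equals $X_V(z')$ if $V$ is repeatable, and is at most $\varepsilon^{-C}X_V(z')$ otherwise. The second case occurs at most $B$ times, because the top $h$ levels extend to a member of $\mathcal F(U')$.

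By Proposition 6, all such subtrees together weigh at most

$$\varepsilon^{-C}e_h(z')\le\varepsilon^{-C'}\exp(-2ch\varepsilon^\gamma),$$

not counting the stall's own factor $\Lambda$. This inequality fixes $c$, and none of its constants depends on the height. The factor $\Lambda$ is present only if $\gamma\le\theta$, and it is then at most $\exp(ch\varepsilon^\gamma)$. So the modified weight is at most $\eta=\varepsilon^{-C'}\exp(-ch\varepsilon^\beta)$.

Now take a fragment counted by $Y_S$. Replace the subtree of every topmost stall by a smallest fragment of its lower state. The result is counted by $Z_S$, since rule 1 can only enlarge first labels. Summing over the possible sets of replaced elements gives

$$Y_S\le Z_S\big(z(1+C\eta)\big).$$

If the constant in the hypothesis on $h$ is large enough, then $C\eta\le\varepsilon/2$. The right-hand side is then at most $Z_S(z')$. □

**Proof of the upper bound in Theorem 2.** Take the largest $h$ allowed by Proposition 7, so that $h=\Theta(k)$. By (4), $\alpha_0\le\beta^*$, and hence every stall has exponent at most $\beta^*$.

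Apply Proposition 8 with $\beta=\beta^*$. If $\beta^*>0$, we may take $\varepsilon=(C\log k/k)^{1/\beta^*}$. If $\beta^*=0$, we may take $\varepsilon=e^{-ck}$. In both cases the weight of $D_k$ is finite at $Re^{-\varepsilon}$, so $\delta_k\le\varepsilon$. □

**Proof of Theorem 1(b).** For $k>N$ the overshoot is 1, which settles the case $\alpha=1$. So assume $R=R_D$ and $\alpha=\alpha_0$. Take $h=\lceil C_1N^\alpha\log N\rceil$ with $C_1$ large, and $k$ as in Proposition 7. We divide the documents of size at most $N$ into finitely many classes.

For the documents whose stalls all have exponent at most $\alpha$, apply Proposition 8 with $\beta=\alpha$ and $\varepsilon=1/N$. There are at most $z^{-N}N^C=eR^{-N}N^C$ of them.

In any other document, the largest exponent $\beta$ of a stall exceeds $\alpha$. By Proposition 7, it belongs to a leak of some access $\theta$, and the document has a stall of exponent at most $\theta$. For each such pair $(\beta,\theta)$, set $\varepsilon=N^{-\alpha/\beta}\ge1/N$. Then $h\varepsilon^\beta\ge C_1\log N$, so Proposition 8 applies. Since $\alpha\ge\beta/(1+\beta-\theta)$,

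$$\log\Lambda\ge N^{\alpha-\alpha\theta/\beta}\ge N^{1-\alpha/\beta}=\varepsilon N.$$

This class therefore has at most $z^{-N}\Lambda^{-1}\varepsilon^{-C}\le R^{-N}N^C$ documents.

By Proposition 2(iii), the target has at least $R^{-N}N^{-C}$ documents of size at most $N$. □

## 7. A SCHEMA FOR EVERY EXPONENT

The schema in Figure 2 has two tracks, $s=1$ and $s=2$. Neither track has a leak on its own. A leak opens once the local schema has forgotten which track it is on, and the *gate* types $g_s$ set the price of forgetting.

Let $E_0$ be the empty string, and let $E_n=\mathtt b_n[c_n]+\mathtt b'_n[c_n]$ for $n\ge1$.

$$\begin{aligned}
\mathit{root}&\to\mathtt d_1[g_1]+\mathtt d_2[g_2]+\mathtt a_1[c_1]\\
g_s&\to\big(E_{j+i},(\mathtt w_1[g_s]+\dots+\mathtt w_4[g_s])\big)+\mathtt u[q_s]\\
q_s&\to\big(\mathtt y_s[\mathit{emp}],E_j,(\mathtt x_1[q_s]+\dots+\mathtt x_8[q_s])\big)+\mathtt v[p_s]\\
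p_s&\to\big(\mathtt y_s[\mathit{emp}],E_j,(\mathtt x_1[p_s]+\dots+\mathtt x_8[p_s])\big)?\\
c_n&\to E_{n-1},\ \mathtt a_n[c_n]^*
\end{aligned}$$

**Figure 2: The SOXSD for Theorem 3. Each $E_n$ is read in parentheses, and only reachable types $c_n$ are included. For $i=\infty$, the gate rule is $g_s\to\mathtt w_1[g_s]+\mathtt u[q_s]$.**

**Proof of Theorem 3.** *Weights.* Let $W_n$ be the weight of $E_n$. Then $W_0=1$, $W_n=2zX_{c_n}$, and $X_{c_n}=W_{n-1}/(1-zX_{c_n})$. Hence

$$W_n=1-\sqrt{1-4zW_{n-1}}.$$

By induction, $W_n$ converges at $1/4$, and $1-4zW_n=\Theta(\varepsilon^{2^{-n}})$ at $z=e^{-\varepsilon}/4$.

*States.* Every state in $\mathcal R$ other than the root has the form $S\cdot a$. It is therefore a single type, the set $\{g_1,g_2\}$, or a subset of $P=\{p_1,p_2,q_1,q_2\}$. On these sets the two merge rules agree.

The only cycles among types are self-loops. So every jump either is a gate jump $(\{g_s\},\{g_1,g_2\})$ or lies between subsets of $P$. Each jump forms a component by itself, with the following eigenvalue and exponent at $1/4$.

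| Lower state of the jump | $\lambda_K(z)$ | Exponent |
|---|---|---|
| $\{g_s\}$, for $i<\infty$ | $4zW_{j+i}$ | $2^{-j-i}$ |
| $\{g_s\}$, for $i=\infty$ | $z$ | $0$ |
| subset of $P$ on one track | $8z^2W_j$ | $0$ |
| subset of $P$ on both tracks | $16z^2W_j$ | $2^{-j}$ |

For $z<1/4$, all these loop weights are below 1. A fragment passes through at most three such loops, separated by $\mathtt u$ and $\mathtt v$. Thus $X_S$ converges there for every $S\in\mathcal R$. Since $X_{c_1}$ has radius $1/4$, we get $R=R_D=1/4$.

*Leaks.* Gate jumps lie on no closed route. Every leak therefore has exponent $2^{-j}$ and a lower state on both tracks. The jump $(\{p_1,p_2\},P)$ is a leak, since $P\cdot\mathtt v=\{p_1,p_2\}$.

A route to a state on both tracks must contain a jump from one track to both. Such a jump has exponent $2^{-j-i}$ or $0$. The first value is attained by the route

$$\{\mathit{root}\},\ \{g_1\},\ \{g_1,g_2\},\ \{q_1,q_2\},\ \{p_1,p_2\}.$$

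Hence $\beta^*=2^{-j}$ and $\alpha=2^{-j}/(1+2^{-j}-2^{-j-i})=1/(1+2^j-2^{-i})$. Theorem 2 gives the stated rate for $\Delta_k$. □

For $j=0$ and $i=1$, Figure 2 has nine types and context exponent $2/3$. For $j=1$ and $i=\infty$, it has nine types and context exponent $1/3$.

## 8. CONCLUSIONS

We have determined which powers of the document size can be required of the context size in $k$-local schema inference, and at which rates the excess entropy can converge. The lower bounds hold for every $k$-local schema that accepts the whole target. More data or a better algorithm for such schemas cannot remove them.

The results count all documents equally and are asymptotic for a fixed target. The upper bounds concern the closure itself, and do not cover the further generalization that may occur when a merged SOA is converted to a single occurrence expression. It remains open to close the factor $\log^2N$ between the two thresholds in Theorem 1, and to classify the context size needed for the overshoot to tend to 1.
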